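# Notes on mixed trigonometric polynomials: one integral for all computable functions, and undecidable inequalities without π

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every computable function of $x\in[0,1]$ equals the integral over $0\le t<\infty$ of a rational function, with integer coefficients, of $x$, $t$ and finitely many $\sin 2\pi t^n$, $\cos 2\pi t^n$. One integrand with one integer parameter serves for all such functions. We determine all functions given by uniformly convergent integrals of this kind, and all numbers given by absolutely convergent ones. For these integrals the extremal points of the minimax error can all be noncomputable. We also prove that inequalities and the existence of zeros on the real line are undecidable in the ring generated by the integers, $t$, $\sin t^n$ and $\cos t^n$. These generators involve neither $\pi$ nor nested sines.

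---

The method examined by Banjac, Makragić and Malešević [1] proves an inequality $g(x)>0$ by means of a polynomial approximation with a known error bound. This article gives a single formula for all functions that have algorithmic approximations of this kind with arbitrarily small error (Theorem 2.1). It also sharpens the undecidability result on which [1] relies (Theorem 2.5).

## 1. Mathematical fundamentals of the integral representation

Write $\mathbb N=\{0,1,\dots\}$, and let $\|\cdot\|$ be the supremum norm on $[0,1]$. A function $f:[0,1]\to\mathbb R$ is *computable* if some algorithm, given $k$, returns $g_k\in\mathbb Q[x]$ with $\|f-g_k\|\le2^{-k}$. By the effective Weierstrass theorem, this is the usual notion of computable analysis [14].

Two kinds of functions are prominent in [1]. The first are integrals over a half-line, such as Kurepa's function $\int_0^\infty e^{-t}\frac{t^x-1}{t-1}\,dt$. The second are the mixed trigonometric polynomials, that is, polynomials in $t,\sin t,\cos t$ [11]. We combine the two and allow powers of $t$ as arguments. For $\omega\in\{1,2\pi\}$ put
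$$\mathcal T_\omega=\mathbb Z[\,t,\ \sin\omega t^n,\ \cos\omega t^n\ :\ n\ge1\,].$$
We consider the integrals
$$f(x)=\int_0^\infty\frac{P(x,t)}{Q(x,t)}\,dt,\qquad P,Q\in\mathcal T_{2\pi}[x],\quad Q>0\ \text{ on }[0,1]\times[0,\infty).\tag{1}$$
Such an integral converges *effectively* if from $k$ one can compute a number $T_k$ such that $\|f-\int_0^T P/Q\,dt\|\le2^{-k}$ for all $T\ge T_k$. Throughout,
$$\lambda=\frac1{2\pi},\qquad\tau=\tan1.$$

The idea of detecting solutions of a Diophantine equation by sines goes back to Richardson [15]. An integral adds up the contributions of all solutions, so we also need to control how many there are. Matiyasevich obtained uniqueness by allowing exponentiation [12, 8]. The following statement replaces exponentiation by comparisons with one real number.

**Proposition 1.1.** *Let $S\subset\mathbb Z^k$ be recursively enumerable. There are integer polynomials $D,A_i,B_i$ $(1\le i\le h)$ in $w=(a,z)\in\mathbb Z^k\times\mathbb Z^l$ such that the system*
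$$D(w)=0,\qquad L_i(w):=A_i(w)\tau+B_i(w)>0\quad(1\le i\le h)\tag{2}$$
*has exactly one solution $z$ for $a\in S$, and none for $a\notin S$. Moreover, for all integer $w$,*
$$|L_i(w)|\ge\frac1{4K(w)},\qquad\text{where }\ K(w)=1+\sum_jw_j^2+\sum_i\big(A_i(w)^2+B_i(w)^2\big).\tag{3}$$

The proof is in part $1^0$ of the Appendix.

Let $(S_e)_{e\in\mathbb N}$ be a standard numbering of the recursively enumerable subsets of $\mathbb Z^4$. From now on, (2) is the system belonging to
$$S=\{(a_0,\dots,a_4):\ a_0\in\mathbb N,\ (a_1,\dots,a_4)\in S_{a_0}\}.$$
Define
$$\varphi_{u,v}(x)=\frac1{1+(ux-v)^2},\qquad \psi_a(x)=\frac{a_1}{1+a_1^2}\,\varphi_{a_2,a_3}(x).$$
Let $\mathcal R$ be the set of quotients $P/Q$ with $P,Q\in\mathcal T_{2\pi}[e,x]$ and $Q\ge1$ on $\mathbb R^3$. It is a ring containing $\mathbb Q$, and it contains $1/(1+R)$ for each nonnegative $R\in\mathcal R$.

The next statement turns each solution of (2) into a peak whose mass does not decay with the size of the solution.

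**Proposition 1.2.** *There are $W(e,t),\Psi(x,t)\in\mathcal R$, with $W\ge0$ for $t\ge0$ and $|\Psi|\le\frac12$, that have the following property. For each $e\in\mathbb N$ there are a constant $C$ and measurable sets $V_w\subset(K(w),K(w)+1)$, one for each solution $w=(a,z)$ of (2) with $a_0=e$, such that:*

**(i)** *$W\le C/(1+t^2)$ for every $t\ge0$ outside the sets $V_w$;*

**(ii)** *$W\,|\Psi(x,t)-\psi_a(x)|\le C/(1+t^2)$ for $t\in V_w$ and $x\in[0,1]$;*

**(iii)** *$\int_{V_w}W\,dt\le C$, and $\int_{V_w}W\,dt\ge1/C$ whenever $K(w)\ge C$.*

The proof is in part $2^0$ of the Appendix. We need one more elementary fact.

**Proposition 1.3.** *For continuous $H:[0,1]\to\mathbb R$ and $\eta>0$ there are $p\ge1$, rationals $\beta_i$ and functions $\varphi_i=\varphi_{u_i,v_i}$, with $u_i,v_i\in\mathbb Z$, such that*
$$\Big\|H-\sum_{i=1}^p\beta_i\varphi_i\Big\|<\eta,\qquad\Big\|\sum_{i=1}^p|\beta_i|\varphi_i\Big\|<2\|H\|+\eta.\tag{4}$$

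**Proof.** We may assume $H\ne0$. Extend $H$ continuously to $\mathbb R$ by constants. We have
$$\sum_{v\in\mathbb Z}\varphi_{u,v}(x)=\frac{\pi\sinh2\pi}{\cosh2\pi-\cos2\pi ux}\in(3,\,3.2).$$
By uniform continuity, $\sum_v|H(v/u)-H(x)|\varphi_{u,v}(x)\to0$ uniformly as $u\to\infty$. So, for large $u$, a finite part of $\frac13\sum_vH(v/u)\varphi_{u,v}$ approximates $H$ within $\|H\|/5$. The absolute values of its terms add up to at most $1.1\|H\|$ at every point. Repeat this with the remainder until the error is below $\eta$, and then replace the coefficients by close rationals. $\square$

## 2. The representation and the limits of computer verification of inequalities

The masses in Proposition 1.2 are known only up to constant factors. We obtain exact equality by using a program that evaluates its own integral and corrects the error.

**Theorem 2.1.** *There are fixed $P,Q\in\mathcal T_{2\pi}[e,x]$, with $Q\ge1$ on $\mathbb R^3$, such that every computable $f:[0,1]\to\mathbb R$ satisfies*
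$$f(x)=\int_0^\infty\frac{P(e,x,t)}{Q(e,x,t)}\,dt\qquad(0\le x\le1)\tag{5}$$
*for some $e\in\mathbb N$, the convergence being absolute and effective.*

*More generally, for every computable sequence $g_k\in\mathbb Q[x]$ there are $e\in\mathbb N$, a constant $C$ and a computable increasing sequence of integers $T_k$ such that*
$$\Big\|\int_0^{T_k}\frac PQ\,dt-g_k\Big\|\le\frac C{2^k},\qquad\Big\|\int_{T_k}^{T_{k+1}}\Big|\frac PQ\Big|\,dt\Big\|\le2\|g_{k+1}-g_k\|+\frac C{2^k}.\tag{6}$$

**Proof.** Take $P/Q=W\Psi$ and put $I(x,T)=\int_0^TW\Psi\,dt$. Given integers $e$ and $T$, both $I(\cdot,T)$ and $\int_0^TW\,dt$ can be computed with any accuracy.

**$1^0$ The procedure.** For an input $e$ we describe a procedure that lists a subset of $\mathbb Z^4$. It keeps an integer *clock* $T$, initially $T_{-1}=0$. To *issue the instruction* $(a_1,a_2,a_3)$ means to do the following:

- list the point $(a_1,a_2,a_3,T)$;
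- search for a solution $w$ of (2) with $a=(e,a_1,a_2,a_3,T)$;
- when one is found, move the clock to $K(w)+1$.

The search is algorithmic, because the numbers $L_i(w)$ are nonzero. The new value of the clock is at least $T^2+2$.

Stage $k\ge0$ begins with the clock at $T_{k-1}$. Put $H_k=g_k-I(\cdot,T_{k-1})$, and find $p,\beta_i,\varphi_i$ satisfying (4) for $H=H_k$ and $\eta=2^{-k}$. An exhaustive search succeeds, since (4) consists of strict inequalities between computable numbers. Choose an integer $b\ge1$ with $\varepsilon:=b/(1+b^2)<2^{-k}/p$.

Now treat $i=1,\dots,p$ in turn. Issue the instruction $(\pm b,u_i,v_i)$, with the plus sign if $\beta_i\ge0$ and the minus sign otherwise. Compute, within $\varepsilon$, a rational approximation of
$$\mu_i=\varepsilon\int_{J_i}W\,dt,$$
where $J_i$ is the interval covered by the clock since work on this $i$ began. Repeat the instruction until the approximation is at least $|\beta_i|$. When all $i$ have been treated, the stage ends, and the value of the clock is $T_k$.

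**$2^0$ The choice of $e$.** By Kleene's recursion theorem [17], there is an $e$ for which the procedure with input $e$ lists exactly $S_e$. Fix this $e$. Constants below may depend on it.

Every search for a solution of (2) now succeeds, because the point in question has already been listed and hence belongs to $S_e$. Conversely, by Proposition 1.1, every solution with $a_0=e$ is found in one of these searches. The set $V_w$ lies between the clock values before and after the corresponding instruction. So each instruction has its own clock interval, which contains its own set $V_w$ and meets no other.

By Proposition 1.2, each instruction therefore adds $O(1)$ to $\int W\,dt$, and it adds at least $1/C$ once the clock is large. Hence every repetition stops and every stage ends. The sequence $T_k$ is computable, and $T_k\ge2^{k+1}$.

**$3^0$ The estimates.** Consider the final values of $J_i$ and $\mu_i$ in stage $k$. The stopping rule gives $\mu_i=|\beta_i|+O(\varepsilon)$. Parts (i) and (ii) of Proposition 1.2 give
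$$W\Psi=\pm\,\varepsilon\,\varphi_i(x)\,W+O\Big(\frac1{1+t^2}\Big)\qquad(t\in J_i),$$
with the sign of the instruction. We integrate and sum over $i$, using $p\varepsilon<2^{-k}$ and $\int_{T_{k-1}}^\infty\frac{dt}{1+t^2}\le2^{1-k}$. Uniformly in $x$,
$$I(x,T_k)-I(x,T_{k-1})=\sum_i\beta_i\varphi_i(x)+O(2^{-k})=H_k(x)+O(2^{-k}),$$
$$\int_{T_{k-1}}^{T_k}|W\Psi|\,dt\le\sum_i|\beta_i|\varphi_i(x)+O(2^{-k})\le2\|H_k\|+O(2^{-k}).$$
The first line is the first estimate in (6). It also shows that $H_{k+1}=g_{k+1}-g_k+O(2^{-k})$, so the second line gives the second estimate.

If $g_k\to f$ uniformly, then for $T_k\le T\le T_{k+1}$ we obtain
$$\|I(\cdot,T)-f\|\le\|g_k-f\|+2\|g_{k+1}-g_k\|+O(2^{-k}).\tag{7}$$
For computable $f$ choose $g_k$ with $\|g_k-f\|\le2^{-k}$. Then (7) gives effective convergence, and (6) gives absolute convergence. $\square$

**Theorem 2.2.**

**a)** *A function on $[0,1]$ is given by an effectively convergent integral (1) if and only if it is computable.*

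**b)** *A function on $[0,1]$ is given by a uniformly convergent integral (1) if and only if it is the uniform limit of a computable sequence in $\mathbb Q[x]$.*

**c)** *A real number is given by an absolutely convergent integral (1), with $P,Q$ independent of $x$, if and only if it is the sum of an absolutely convergent computable series of rationals.*

**Proof.** Given (1) and an integer $k$, we can compute $g_k\in\mathbb Q[x]$ within $2^{-k}$ of $\int_0^kP/Q\,dt$. This proves necessity in a) and b). In c) we take the $g_k$ constant, and absolute convergence gives $\sum|g_{k+1}-g_k|<\infty$.

Sufficiency in a) is Theorem 2.1, and in b) it follows from (7). For c), apply (6) to the partial sums of the series and put $x=0$. $\square$

**Remark 2.3.** The closest earlier result is that of Bournez, Campagnolo, Graça and Hainry [4]. They obtain the computable functions on a segment as limits at infinity of solutions of polynomial differential systems, with another component of the solution bounding the error. In (5) the system is reduced to one quadrature of an explicit function, although our rate of convergence is given only by an algorithm.

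Buser and Scarpellini [5] encode recursively enumerable sets by the nonvanishing of Fourier coefficients, without prescribing their values. The universal formulas of [3, 10] contain real parameters and approximate the given function. The numbers in c) are the weakly computable reals of [2]. By contrast, some computable numbers are not periods, that is, not integrals of rational functions over semialgebraic domains defined over $\mathbb Q$ [20].

We return to the Remez algorithm. Its search for extremes and its numerical error estimate are both questioned in [1]. For a continuous $g$, let $\hat P$ be the minimax polynomial of degree at most $n$, and let $\hat\delta=\|g-\hat P\|$.

**Theorem 2.4.** *Let $n\in\mathbb N$.*

**a)** *There is an absolutely and effectively convergent integral $g$ of the form (5) such that no point with $|g(x)-\hat P(x)|=\hat\delta$ is computable.*

**b)** *There is an absolutely and uniformly convergent integral $g$ of the form (5) for which $\hat\delta$ is not computable.*

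**Proof.** **a)** Specker [18] constructed a computable function $s_0$ on $[0,1]$ that attains its maximum at no computable point. The maximum value $M$ is computable. Choose a rational $\theta$ with $\max(s_0(0),s_0(1))<\theta<M$, and put $s=\max(s_0-\theta,0)/(M-\theta)$. Define
$$g(x)=(-1)^j\,s\big((n+2)x-j\big)\qquad\Big(\frac j{n+2}\le x\le\frac{j+1}{n+2},\quad 0\le j\le n+1\Big).$$
This function is computable, so Theorem 2.1 applies. The equioscillation theorem gives $\hat P=0$ and $\hat\delta=1$, and $|g|=1$ only at noncomputable points.

**b)** Let $\gamma=\sum_{k\in Z}2^{-k}$, where $Z\subset\mathbb N$ is recursively enumerable but not recursive. Then $\gamma$ is not computable. Let $\gamma_k$ be its partial sums in the order of enumeration, and let $\chi$ be the Chebyshev polynomial of degree $n+1$. Apply (6) and (7) to $g_k=\gamma_k\,\chi(2x-1)$. The limit $g=\gamma\,\chi(2x-1)$ has $\hat P=0$ and $\hat\delta=\gamma$. $\square$

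The undecidability statement in [1] rests on Wang's theorem [19], which uses $\pi$ and nested sines. Laczkovich [9] removed $\pi$, working in the ring generated by the integers, $t$, $\sin t^n$ and $\sin(t\sin t^n)$. We show that the nested generators can be replaced by $\cos t^n$.

**Theorem 2.5.** *For every recursively enumerable $Z\subset\mathbb N$ there is $f\in\mathcal T_1[e]$ with the following properties. If $e\in\mathbb N\setminus Z$, then $f(e,t)>0$ for all real $t$. If $e\in Z$, then $f(e,\cdot)$ takes both signs. Consequently, no algorithm decides whether an element of $\mathcal T_1$ is nonnegative on $\mathbb R$, or whether it has a real zero.*

**Proof.** By the Davis–Putnam–Robinson–Matiyasevich theorem [7], there is an integer polynomial $\Delta(e,z_1,\dots,z_r)$, homogeneous of positive degree in $z$, such that $\Delta(e,1,z_2,\dots,z_r)=0$ is solvable in integers exactly when $e\in Z$.

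Put $b_j=1080\cdot84^j$ for $0\le j\le r$. Let $E$ consist of $1,45,46$ and the numbers $b_j+i$ with $0\le i\le3$. In variables $m_k$ $(k\in E)$ define
$$\begin{aligned}
&p_0=m_{45}m_{46}+m_1^2,\qquad q_0=m_{45}^2,\\
&F_j=q_j^3m_{b_j+3}-3p_jq_j^2m_{b_j+2}+3p_j^2q_jm_{b_j+1}-p_j^3m_{b_j},\\
&p_{j+1}=m_{b_j}^6m_{b_j+1}+F_0,\qquad q_{j+1}=m_{b_j}^7.
\end{aligned}$$
The polynomial $F_0$ is homogeneous of degree $7$, and $F_1,\dots,F_r$ are homogeneous of degree $22$. Thus $G(e,m)=\Delta(e,F_1,\dots,F_r)$ is homogeneous in $m$, of some degree $\nu\ge22$. Part $3^0$ of the Appendix proves the following fact.

$(*)$ *For any integers $n_1,\dots,n_r$ there are arbitrarily large $t$, and integers $m_k$, such that $\lambda t^k-m_k=O(t^{-7})$ for $k\in E$ and $F_j(m)=n_j$ for $1\le j\le r$.*

Let $X_k=t^k-\alpha(\sin t^k)$, where $\alpha$ is a Taylor polynomial of $\arcsin$. Suppose that $t\ge10$ and $1-\cos t^k<t^{-2}$ for all $k\in E$, and let $m_k$ be the integer nearest to $\lambda t^k$. Then $X_k=2\pi m_k+O(t^{-L})$, where $L$ is as large as we wish if $\alpha$ has large degree. So we can fix $\alpha$ and integers $C\ge10$, $\kappa\ge1$ such that, for these $t$,
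$$|F_1(X)-(2\pi)^{22}F_1(m)|<\tfrac1{10},\qquad|G(e,X)-(2\pi)^\nu G(e,m)|<\tfrac1{10},\tag{8}$$
provided $t\ge t_e:=C(1+e^2)^\kappa$. Let $\rho$ be the integer nearest to $(2\pi)^{22}$, and put
$$\Theta=t^2\sum_{k\in E}(1-\cos t^k)+(F_1(X)-\rho)^2+G(e,X)^2,\qquad f_0=t(\Theta-1)+t_e.$$

For $0\le t<t_e$ we have $f_0>0$. If $t\ge t_e$ and $\Theta<1$, then (8) applies, and it forces the integers $F_1(m)$ and $G(e,m)$ to be $1$ and $0$. This means that $e\in Z$. Hence $f_0>0$ on $[0,\infty)$ when $e\notin Z$.

If $e\in Z$, apply $(*)$ to a zero of $\Delta$ with $n_1=1$. By (8), $\Theta<\frac12$ for arbitrarily large $t$, so $f_0$ takes negative values.

Finally, let $f(e,t)$ be $f_0(e,t^2)$ multiplied by a common denominator of its coefficients. $\square$

**Remark 2.6.** If only $t,\sin t,\cos t$ occur, inequalities on a half-line are decidable [6]. If the generator $t$ is omitted, nonnegativity is decidable by Weyl's equidistribution theorem and Tarski's algorithm. Theorem 2.5 also applies to segments. For large $N$ the function $x^{2N}f(e,1/x)$ extends continuously to $[-1,1]$, is positive at both endpoints, and is nonnegative exactly when $e\notin Z$.

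The proof of Theorem 2.5 recognizes the condition $F_1=1$ only through an inequality, which does not yield a weight as in Proposition 1.2. We leave the following question open.

**Problem 2.7.** Does Theorem 2.1 hold with $\mathcal T_1$ in place of $\mathcal T_{2\pi}$?

## The Appendix

### $1^0$ Proof of Proposition 1.1

We use the following classical facts [13]. The number $\tau$ has the continued fraction $[1;1,1,3,1,5,1,7,\dots]$, with partial quotients $c_{2j}=1$ and $c_{2j+1}=2j+1$. Its convergents $p_k/q_k$ satisfy
$$c_{k+1}<\frac1{q_k|q_k\tau-p_k|}<c_{k+1}+2,\tag{9}$$
and $q_k\tau>p_k$ for even $k$. Every reduced fraction $p/q$ with $q|q\tau-p|<\frac12$ is a convergent. Finally, $|A\tau+B|\ge|q_k\tau-p_k|$ for integers $A,B$ with $0<|A|<q_{k+1}$.

In a) and b), all unknowns range over $\mathbb N$. An inequality between integer polynomials becomes an equation with one uniquely determined new unknown. So does a congruence $U\equiv V\pmod M$ with $M>0$, in the form $(U-V)^2=y^2M^2$.

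**a) A rapidly growing function.** For $j\ge1$ consider the conditions
$$p\alpha=1+q\beta,\qquad\alpha\le q,\qquad(2j+1)\,q(q\tau-p)<1<(2j+3)\,q(q\tau-p).\tag{10}$$
They force $p/q$ to be reduced and equal to a convergent $p_k/q_k$. All partial quotients are odd, so (9) gives $c_{k+1}=2j+1$, that is, $k=2j$. Conversely, this convergent satisfies (10), with unique $\alpha$ and $\beta$.

Thus (10) defines $q=\Lambda(j):=q_{2j}$ with unique auxiliary unknowns. The recurrence for the denominators gives $2q_{2j-2}\le q_{2j}\le(2j+1)q_{2j-2}$. Hence
$$2^j\le\Lambda(j)\le(2j+1)^j.$$

**b) Powers of two.** We follow J. Robinson's argument [16]. For $A\ge2$, the natural solutions of $X^2-(A^2-1)Y^2=1$ form a sequence $(X_k,Y_k)_{k\ge0}$ with the properties [7]
$$A^k\le X_k\le(2A)^k,\qquad Y_k\equiv k\!\!\pmod{A-1},\qquad X_k-(A-2)Y_k\equiv2^k\!\!\pmod{4A-5}.$$
Given $n$, put $s=n+20$, $A=\Lambda(s)$ and $H=\Lambda(s^3)$. The bounds in a) give
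$$(2A)^n\le2^{s^3}\le H\le2^{s^4}<A^{A-1},\qquad n<A-1,\qquad2^n<4A-5.$$
So the Pell equation, together with $X\le H$ and $Y\equiv n\pmod{A-1}$, has exactly one solution, namely $(X_n,Y_n)$. The remainder of $X-(A-2)Y$ modulo $4A-5$ is then $2^n$. This defines $2^n$ with unique auxiliary unknowns.

**c) The system.** Matiyasevich's theorem [12, 8] states that for each recursively enumerable $S'\subset\mathbb N^k$ there is an integer polynomial $E$ such that
$$E(a,z_1,\dots,z_l,2^{z_1},\dots,2^{z_l})=0$$
has exactly one solution $z\in\mathbb N^l$ for $a\in S'$, and none for other $a\in\mathbb N^k$.

Write each integer parameter uniquely as $a'-a''$, with $a',a''\in\mathbb N$ and $a'a''=0$. Apply the theorem, and replace each power of two by its definition from b). Let all unknowns range over $\mathbb Z$, adding the inequality $2z+1>0$ for each natural unknown $z$. Let $D$ be the sum of the squares of all the equations. We obtain a system (2) with the required number of solutions.

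In each of its inequalities, $A_i$ and $B_i$ have no common integer zero. This is clear for $2z+1>0$. In (10) the coefficient of $\tau$ vanishes only for $q=0$, and then $B_i=\pm1$. So $|L_i|\ge1$ if $A_i=0$. Otherwise choose $k$ with $q_k\le|A_i|<q_{k+1}$. Since $c_{k+1}+2\le k+3\le4q_k$, (9) gives $|L_i|\ge1/(4A_i^2)$. This proves (3). $\square$

### $2^0$ Proof of Proposition 1.2

**a) Reading integers from $t$.** Put $r=7+l+h$, $d_j=10\cdot2^j$ for $0\le j\le r$, and $d=d_r$. Let $M_j$ be the integer nearest to $t^{d_j}$, and put
$$y_j=t^{d_j}-M_j,\qquad\sigma_j=1-\cos2\pi t^{d_j},\qquad n_j=M_j-M_{j-1}^2\quad(j\ge1).$$
Then $8y_j^2\le\sigma_j\le20y_j^2$. We write $(n_3,\dots,n_r)=(w,v_1,\dots,v_h)$, with $w=(a,z)$. Define
$$\Omega_1=t^4\sum_{j=1}^r\sigma_j+t^{50}\sigma_0+\frac{t^4}{1+t^{70}\sigma_0}\in\mathcal R,\qquad U=\{t\ge10:\ \Omega_1\le t^2\}.$$
On $U$ we have $|y_j|\le1/t$ for all $j$, and $t^{-36}\le|y_0|\le t^{-24}$.

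Call a function $\phi$ on $U$ *readable* if for each $L$ there is $\phi^*\in\mathcal R$, depending only on $t$, with $\phi-\phi^*=O(t^{-L})$ on $U$. Readable functions have polynomial growth and form a ring. If $\phi$ is readable and $|\phi|\ge t^{-\kappa}$ for some $\kappa$, then $1/\phi$ is readable. To see this, use $t^{2N}\phi^*/(1+t^{2N}\phi^{*2})$ with $N$ and $L$ large.

The functions $Y_j=2\pi y_j=\arcsin(\sin2\pi t^{d_j})$ are readable, by Taylor's formula. On $U$ the integer $n_1=2t^{10}y_0-y_0^2-y_1$ has absolute value less than $1$. So $n_1=0$, which can be written as
$$\lambda=\frac{2t^{10}Y_0-Y_1}{Y_0^2}.$$
Hence the constant $\lambda$ is readable, and so are all $y_j$, $M_j$ and $n_j$.

**b) The construction.** Write $K=K(w)$, and put
$$\xi=M_0-(K+\lambda)^{10},\qquad\tau^*=\frac{t^{20}\sin2\pi t\,\cos2\pi t}{1+t^{20}\cos^22\pi t}\in\mathcal R,$$
$$\Omega_2=t^4\big[(n_2-1)^2+(a_0-e)^2+D(w)^2\big]+\xi^2+\sum_{i=1}^h\frac{\big(K^5(A_i(w)\tau^*+B_i(w))-v_i^2\big)^2}{1+v_i^2}.$$
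In the formulas for $\Omega_2$ and $\psi_a(x)$, replace $\lambda$, $M_0$ and the $n_j$ by approximants of sufficiently high order, independent of $e$. We obtain $\Omega_2^*,\Psi\in\mathcal R$ with $\Omega_2^*\ge0$ and $|\Psi|\le\frac12$. For each fixed $e$, and for $t\in U$ and $x\in[0,1]$, they satisfy
$$\Omega_2^*=\Omega_2+O(1/t),\qquad\Psi=\psi_a(x)+O(t^{-d-3}).\tag{11}$$
Set
$$\Omega=\Omega_1+\Omega_2^*,\qquad W=\frac{t^{d+1}}{(1+\Omega)^d}.$$

**c) Location of the peaks.** Fix $e$ and a large $t_0$. Constants may depend on $e$. Suppose that $t\ge t_0$ and $\Omega\le t^2$. Then $t\in U$ and $\Omega_2\le t^2+1$. So $n_2=1$, $a_0=e$, $D(w)=0$ and $|\xi|\le2t$.

From $t^{10}-(K+\lambda)^{10}=y_0+\xi=O(t)$ we obtain, in turn,
$$t=K+\lambda+O(t^{-8}),\qquad\tau^*=\tau+O(t^{-8}),\qquad K^5(A_i\tau^*+B_i)=K^5L_i+O(1).\tag{12}$$
If some $L_i$ were negative, (3) would give $K^5L_i\le-K^4/4$. The corresponding term of $\Omega_2$ would then be at least $K^4/8>t^2+1$. Hence $w$ solves (2).

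Let $V_w$ be the set of those $t\ge t_0$ with $\Omega\le t^2$ that yield a given $w$. By (12), $V_w\subset(K,K+1)$. For $t\ge t_0$ outside these sets, $W\le t^{1-d}$, and this proves (i). Since $W\le t^{d+1}$, (11) proves (ii).

**d) The upper bound in (iii).** For a solution $w$ put $\zeta_i=(K^5L_i)^{1/2}$, so that $K^2/2\le\zeta_i\le2K^3$. On $V_w$, by (12), the square root of the $i$-th term of the last sum in $\Omega_2$ is at least
$$\frac{|\zeta_i^2-v_i^2|}{\sqrt{1+v_i^2}}-O(1)\ \ge\ \big||v_i|-\zeta_i\big|-O(1).$$
Since $d\ge h+2$ and $t\asymp K$, it follows that on $V_w$
$$W=O\bigg(\frac{K^2t^{d-1}}{1+K^4y_r^2}\cdot\frac1{1+\xi^2}\prod_{i=1}^h\frac1{1+(|v_i|-\zeta_i)^2}\bigg).$$
Split $V_w$ according to the values of $M_0,v_1,\dots,v_h$. On each part all the $n_j$ are fixed, and hence so is $M_r$. The substitution $y_r=t^d-M_r$ shows that the first factor has integral $O(1)$ over that part. The sum of the remaining factors over all integers $M_0,v_1,\dots,v_h$ is $O(1)$.

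**e) The lower bound in (iii).** Let $w$ be a solution with $a_0=e$ and $K$ large. Choose
$$(n_1,\dots,n_r)=(0,1,w,\lfloor\zeta_1\rfloor,\dots,\lfloor\zeta_h\rfloor).$$
Let $M_0$ be the integer nearest to $(K+\lambda)^{10}$, and put $M_j=M_{j-1}^2+n_j$. Then $|n_j|\le2K^3$ and $M_j\sim K^{d_j}$.

Consider the $t>0$ with $|t^d-M_r|\le K^{-2}$. They form an interval of length $\asymp K^{-d-1}$. On it, the differences $y_j=t^{d_j}-M_j$ satisfy
$$y_{j-1}=\frac{n_j+y_j}{t^{d_{j-1}}+M_{j-1}}.$$
So $y_j=O(K^{-7})$ for $j<r$, and the $M_j$ are indeed the nearest integers. Moreover, $y_1\sim\frac12K^{-20}$ and $y_0\sim\frac14K^{-30}$. Therefore $\Omega_1=O(1)$ and $t\in U$. Since $|\xi|\le\frac12$, the estimates (12) hold, and they give $\Omega_2=O(1)$.Thus the interval lies in $V_w$, and $W\asymp K^{d+1}$ on it. This gives the lower bound. $\square$

### $3^0$ Proof of $(*)$

**a) Encoding one integer.** Fix integers $n$ and $B\ge20$, and put $b=12B$. Let $p,q$ be coprime positive integers such that $s=p/q$ is sufficiently large and $s^{20}\le q\le s^B$. We claim that there are a real $t$ and integers $u_0,\dots,u_3$ with
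$$q^3u_3-3pq^2u_2+3p^2qu_1-p^3u_0=n,\qquad|t-s|\le s^{-4B},\qquad|\lambda t^{b+i}-u_i|\le s^{-10}.\tag{13}$$

For $u\in\mathbb Z^4$ define real numbers $c_0,\dots,c_3$ by
$$s^{-i}u_i=\sum_{j=0}^3c_j\binom{b+i}j\qquad(0\le i\le3).$$
Thus $c_0$ is the value at $i=-b$ of the polynomial of degree at most three interpolating $s^{-i}u_i$. Taking third differences shows that the linear form in (13) equals $p^3c_3$. We adjust the coordinates in three steps.

First, since $p$ and $q$ are coprime, we can choose $u$ with $c_3=n/p^3$.

Second, the vectors $(3q,p,0,0)$ and $(0,0,q,3p)$ have $c_3=0$. Their values of $c_0$ are $q(b+2)(b+3)/2$ and $q^3b(b+1)/(2p^2)$. As $\gcd(p^2,q^2)=1$, some integer combination of them has $c_0=b(b+1)(b+2)(b+3)\,q/p^2$. Adding a multiple of it to $u$, we arrange that $c_0=\lambda s^b+O(1/q)$.

Third, the integer vector with entries $p^iq^{3-i}\binom{b+i}j$ changes $c_j$ by $q^3$ and leaves the other coordinates unchanged. Using $j=2$ and then $j=1$, we arrange that
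$$0<c_2\le q^3,\qquad0\le c_1-(\lambda s^bc_2)^{1/2}<q^3.$$

Put $\sigma=c_1/(\lambda s^b)$ and $t=s(1+\sigma)$. Then
$$\sigma=O(s^{-9B/2}),\qquad0\le\lambda s^b\sigma^2-c_2\le2q^3\sigma=O(1/q),\qquad s^b\sigma^3=O(1/q).$$
Expanding $(1+\sigma)^{b+i}$ gives $\lambda t^{b+i}-u_i=O(s^3/q)$. This proves (13).

**b) The first fraction.** Let $N$ be a large power of two, and let $m^*$ be an odd integer within $1$ of $\lambda(2\pi N)^{45}$. Put $\theta(m)=m(2\pi m)^{1/45}$. By Dirichlet's theorem, there are an even $v\in[2,2N^{11}]$ and an integer $\ell$ with $|v\theta'(m^*)-\ell|\le N^{-11}$.

Consider $\Phi(y)=\theta(m^*+vy)-\ell y$ on $[0,J+1]$, where $J=C_1N^{22}/v$ and $C_1$ is a constant. There
$$\Phi''\asymp v^2N^{-44},\qquad\Phi'=O(N^{-11}).$$
For large $N$ the constants in the first relation do not depend on $C_1$. So for a suitable $C_1$ we have $\Phi(0)-2\Phi(J/2)+\Phi(J)\ge2$, and $\Phi$ takes an integer value on $[0,J]$. At the nearest integer $y$, the number $\theta(m^*+vy)$ is within $O(N^{-11})$ of an integer, which we call $m_{46}$.

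Set $m_1=N$, $m_{45}=m^*+vy$ and $t_{-1}=(2\pi m_{45})^{1/45}$. Then $t_{-1}=2\pi N+O(N^{-22})$, and
$$\lambda t_{-1}^k-m_k=O(N^{-11})\qquad(k=1,45,46).$$
Since $m_{45}$ is odd and $m_1$ is a power of two, $p_0$ and $q_0$ are coprime. Also $p_0/q_0=t_{-1}+O(N^{-56})$.

**c) The iteration.** Put $n_0=1$. For $j=0,\dots,r$ apply a) to $(p_j,q_j)$, with $n=n_j$ and $b=b_j$. Call the resulting point $t_j$, and set $m_{b_j+i}=u_i$. Then $F_j=n_j$.

We check the hypotheses. For $j=0$ they hold with $B=90$, by b). At the later steps $F_0=1$, so $p_{j+1}$ and $q_{j+1}$ are coprime. By (13),
$$\frac{p_{j+1}}{q_{j+1}}=\frac{m_{b_j+1}}{m_{b_j}}+m_{b_j}^{-7}=t_j+O(N^{-b_j-9}).$$
The bounds on $q_{j+1}$ hold with $B=7b_j=b_{j+1}/12$.

Finally, put $t=t_r\asymp N$. Adding up the displacements gives $t-t_{-1}=O(N^{-56})$ and $t-t_j=O(N^{-b_j-9})$ for $0\le j\le r$. By the mean value theorem, $\lambda t^k-m_k=O(N^{-7})$ for every $k\in E$. Since $N$ can be arbitrarily large, $(*)$ follows. $\square$
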